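# Short Proofs of (Un)Decidability for Two-Clock Weighted Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guilmant, Ouaknine, Vialard and Wuttke showed that the Value Problem for turn-based weighted timed games with two clocks is undecidable, even with non-negative weights and bounded time. We give a short proof of this theorem, based on a single gadget. In the games that we construct, one of the two clocks is never reset and no run lasts more than two time units.

We also give a short proof of their companion theorem: the value of a turn-based two-clock game with integer weights can be computed in triply exponential time if the game is almost divergent.

## 1 Introduction

The timed automata of Alur and Dill [1] model real-time systems by means of clocks, which advance together and which transitions may test and reset. A weighted timed game (WTG) is played on such an automaton. Each transition has a price, and each location has a price per unit of time. Player Min tries to reach a goal cheaply, and player Max opposes her.

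The *Value Problem* asks whether the infimum of the costs that Min can guarantee is at most a given threshold. It differs from the *Existence Problem*, which asks whether a single strategy meets the threshold.

The answer depends on the number of clocks. With one clock, the Value Problem is decidable. This is due to Bouyer et al. [6] for non-negative weights, and to Monmege, Parreaux and Reynier [16] in general. With three clocks, Bouyer, Jaziri and Markey [5] proved it undecidable.

The weights of cycles matter too. The problem is decidable for *divergent* games, whose cycle weights stay away from zero [4, 9]. *Almost divergent* games may also have cycles of weight exactly zero. Their value can be approximated [5, 10], as can that of time-bounded games [18], although approximation is impossible in general [12].

The two-clock case was settled by Guilmant, Ouaknine, Vialard and Wuttke [14], in an article extending [13, 17]. The problem is undecidable, even for time-bounded games with non-negative weights, and it is decidable for almost divergent games.

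### Contributions

Our main contribution is a short proof of the undecidability theorem (Section 3). We keep the following ideas from [13, 14]:

- the encoding $2^c3^d5^i$ of the counters and the step number;
- an exit whose cost vanishes during a long simulation;
- a charge on Max for waiting;
- the verification of tests by multiplying a clock value back up to $1$.

Punishment gadgets go back to [7, 3], and the vanishing exit to [5]. Two-clock reductions with negative weights appear in [2, 8].

Three changes make the proof short.

1. **One operation.** We measure time by a signed date in $[-1,1]$. Simulating an instruction, starting a verification and carrying it out are then all multiplications of the date by a constant. One gadget replaces the four control modules and the exit module of [14].
2. **A timetable for Min.** She never adapts her encoding to the delays of Max. She follows dates fixed in advance, and she is never later than his total delay, for which he has paid.
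3. **A distance invariant for Max.** During a verification, each multiplication at least doubles the distance to the set of valid dates. This replaces the accumulated error estimates of [14], and no explicit bound on the gap is needed.

Sections 4 and 5 are independent of Section 3 and reprove the decidability theorem. The unfolding into kernels comes from [5, 10]. Moving kernel weights into the outputs and following the clock difference come from [17, 14]. The new step is to solve a kernel one threshold at a time. It requires no continuity, no relaxation of guards and no added resets.

## 2 Definitions

Let $\mathcal X$ be a finite set of **clocks**. A **guard** is a conjunction of constraints $x\bowtie k$, with $x\in\mathcal X$, $k\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A **valuation** is a map $\nu:\mathcal X\to\mathbb R_{\ge0}$. We write $\nu+d$ for the result of adding $d$ to every clock, and $\nu[X:=0]$ for the result of resetting the clocks in $X$.

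**Definition 1.** A **(turn-based) weighted timed game** consists of:

- finitely many locations, each owned by Min or Max, including an initial location and some goal locations;
- finitely many transitions $\ell\xrightarrow{C,X}\ell'$, where $\ell$ is not a goal, $C$ is a guard and $X\subseteq\mathcal X$;
- an integer weight $w(\tau)$ for each transition, and an integer weight $w(\ell)$, also called its **rate**, for each non-goal location.

In a **configuration** $(\ell,\nu)$, the owner of $\ell$ picks a delay $d\ge0$ and a transition $\tau=\ell\xrightarrow{C,X}\ell'$ such that $\nu+d$ satisfies $C$. This **move** leads to $(\ell',(\nu+d)[X:=0])$ and has weight $d\,w(\ell)+w(\tau)$. The game starts in the initial location with all clocks at zero. We assume that a move exists from every reachable non-goal configuration.

A **run** is a sequence of consecutive moves, and a **play** is a maximal run. The weight of a finite run is the sum of the weights of its moves. Infinite plays have weight $+\infty$. A **strategy** picks its player's next move as a function of the run so far. The **value** of a configuration is
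$$\mathsf{Val}(\ell,\nu)=\inf_{\sigma_{\mathsf{Min}}}\ \sup_{\sigma_{\mathsf{Max}}}\ \mathsf{weight}\big(\mathsf{play}((\ell,\nu),\sigma_{\mathsf{Min}},\sigma_{\mathsf{Max}})\big).$$
The value of the game is that of its initial configuration. The **Value Problem** asks whether it is at most a given rational number.

## 3 Undecidability

**Theorem 2.** *The Value Problem is undecidable for turn-based WTGs with two clocks and non-negative integer weights. This holds even if one clock is never reset and every run from the initial configuration lasts at most two time units.*

We reduce from the halting problem for deterministic two-counter machines, which is undecidable [15, Ch. 14]. Such a machine $\mathcal M$ has a finite set $Q$ of states and starts in $q_0$ with its counters $c,d$ at zero. Each state carries at most one instruction, and the machine halts in a state that has none. An *increment* adds one to a counter and goes to a state $q'$. A *test* goes to $q_z$ if its counter is zero, and otherwise decrements it and goes to $q_{nz}$.

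### 3.1 Overview of the reduction

Encode the counters after $i$ steps by $N_i=2^c3^d5^i$. For a set $P$ of primes, let $\langle P\rangle$ be the set of positive integers with no prime factor outside $P$.

We express instructions by **rules** $(q,m,P,q')$. Let $p=2$ if the instruction in $q$ concerns $c$, and $p=3$ if it concerns $d$.

- An increment gives the rule $(q,\,5p,\,\{2,3,5\},\,q')$.
- A test gives the rules $(q,\,5,\,\{2,3,5\}\setminus\{p\},\,q_z)$ and $(q,\,5/p,\,\{2,3,5\},\,q_{nz})$.

A rule is **legal** at $N$ if $mN\in\langle P\rangle$. Let $(q_i,N_i)_i$ be the execution of $\mathcal M$. Unless it halts in $q_i$, exactly one rule from $q_i$ is legal at $N_i$, and this rule gives $q_{i+1}=q'$ and $N_{i+1}=mN_i$. Note that $N_0=1$, and that every rule has $m\ge5/3$ and $5\in P$.

We now define a game $\mathcal G_{\mathcal M}$ with clocks $x,y$. Until Section 3.5, we allow rational weights of either sign. The clock $x$ is never reset. Put
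$$t=2x-1,\qquad s=2(x-y)-1 .$$
We call $t$ the **date**. Then $s$ is the date of the last reset of $y$, and initially $s=t=-1$. The intended date after $i$ steps is $-1/N_i$.

For an affine function $\varphi(s,t)$, the gadget $\mathsf{Pay}(\varphi)$ ends the game at additional cost $\varphi(s,t)$, evaluated on entry. It is built in Section 3.2.

Min owns a location of rate $0$ for each $q\in Q$ and for each of the three sets $P$ above. The initial location is $q_0$. Max owns a location of rate $-12$ for each of the following **updates**.

| Update | Source | Factor $\lambda$ | Targets |
|---|---|---|---|
| one for each rule $(q,m,P,q')$ | $q$ | $1/m$ | $q'$ and $P$ |
| one for each $P$ and $\lambda\in P\cup\{-5\}$ | $P$ | $\lambda$ | $P$ |

The transitions are as follows. All have weight $0$ and guard $x\le1$, that is, $t\le1$.

- Min may enter an update from its source.
- In an update, Max may **accept**, by resetting $y$ and moving to one of its targets.
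- In an update of factor $\lambda$, Max may instead **punish**, by entering $\mathsf{Pay}(t-\lambda s)$ or $\mathsf{Pay}(\lambda s-t)$.
- Min may **exit**, from any $q\in Q$ into $\mathsf{Pay}(-s)$, and from any $P$ into $\mathsf{Pay}(1-s)$.

Thus Min should enter an update at date $\lambda s$. Max disputes the legality of a rule by moving to $P$. There Min should bring the date to $1$, using only the factors available in $P$.

**Proposition 3.** *If $\mathcal M$ does not halt, then $\mathcal G_{\mathcal M}$ has value at most $0$. If $\mathcal M$ halts, then $\mathcal G_{\mathcal M}$ has positive value.*

The two assertions are proved in Sections 3.3 and 3.4.

### 3.2 Paying an affine amount

For $\varphi=\alpha t+\beta s+\gamma$, the gadget $\mathsf{Pay}(\varphi)$ is a chain of three locations of Min, without resets:
$$\boxed{\text{rate }{-2\alpha}}\ \xrightarrow{\ x=1\ }\ \boxed{\text{rate }2\beta}\ \xrightarrow{\ y=1\ }\ \boxed{\text{rate }0}\ \xrightarrow{\ x=2\ }\ \text{goal}.$$
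The last transition has weight $\gamma+\alpha-\beta$, and the others have weight $0$.

**Lemma 4.** *When entered with $0\le y\le x\le1$, the gadget reaches the goal with $x=2$, at cost $\varphi(s,t)$.*

*Proof.* The three delays are forced, and equal $(1-t)/2$, $(1+s)/2$ and $(1-s)/2$. The cost is $-\alpha(1-t)+\beta(1+s)+\gamma+\alpha-\beta=\varphi(s,t)$. ∎

### 3.3 Min's strategy when the machine does not halt

Fix $n$. Min plans to play the first $n$ rules of the execution at the dates $-1/N_1,\dots,-1/N_n$, and then to exit.

Suppose that Max moves to $P$ after the $i$-th rule. This rule was legal and $i\ge1$, so $N_i=5p_1\cdots p_k$ with all $p_j\in P$. Min then plans to play the factors $-5,p_1,\dots,p_k$ at the dates
$$\frac{5}{N_i},\quad \frac{5p_1}{N_i},\quad\dots,\quad\frac{5p_1\cdots p_k}{N_i}=1,$$
and then to exit.

In either case the planned dates increase, starting from $-1$, and never exceed $1$. Each is the previous one multiplied by the factor of its update. Min enters each update at its planned date, or at once if that date has passed. The play is therefore finite.

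Let $D$ be the total amount by which Max has advanced the date so far. Before a gadget is entered, the accumulated weight is $-6D$. An update planned for date $b$ is entered and left at dates in $[b,b+D]$. Indeed, Min never waits beyond a planned date, and a delay of Max adds equally to the date and to $D$.

The play can end in three ways.

- *Max punishes.* Let $a$ and $\lambda a$ be the previous and current planned dates. Then $s\in[a,a+D]$ and $t\in[\lambda a,\lambda a+D]$. Hence $|t-\lambda s|\le(1+|\lambda|)D\le6D$, and the total weight is at most $0$.
- *Min exits from $P$.* Then $s=1$, and the total weight is at most $0$.
- *Min exits from $q_n$.* Then $s\ge-1/N_n$, and the total weight is at most $1/N_n\le5^{-n}$.

Since $n$ is arbitrary, the value is at most $0$. ∎

### 3.4 Max's strategy when the machine halts

Suppose that $\mathcal M$ halts after $n$ steps, and put $Z_P=\{\pm1/k: k\in\langle P\rangle\}$. If $i\le n$ and a rule $(q_i,m,P,q')$ is illegal at $N_i$, then $-1/(mN_i)$ lies outside the closed set $Z_P\cup\{0\}$. There are finitely many such pairs of a step and a rule. We can thus fix $\eta>0$ such that $1/N_n\ge4\eta$ and, for all these pairs,
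$$\operatorname{dist}\big({-1/(mN_i)},\,Z_P\big)\ge4\eta. \tag{1}$$

Max never waits. If $|t-\lambda s|\ge\eta$, he punishes with the favourable sign. Otherwise he accepts. For a rule played after $i$ steps, he picks the target $q'$ if the rule is legal at $N_i$, and the target $P$ if it is not.

Only the gadgets now contribute weight. Punished plays have weight at least $\eta$, and infinite plays have weight $+\infty$. It remains to consider the exits.

*Exits from $Q$.* While Min plays legal rules, the play visits $q_0,q_1,\dots$, and after $i$ steps we have $|s+1/N_i|\le3\eta$. This is clear for $i=0$. If it holds for $i$, then any rule accepted next, legal or not, satisfies
$$\Big|t+\frac1{mN_i}\Big|\le\Big|t-\frac sm\Big|+\frac1m\Big|s+\frac1{N_i}\Big|\le\eta+\frac35\cdot3\eta\le3\eta, \tag{2}$$
and $t$ becomes the new $s$. An exit from $q_i$ therefore costs $-s\ge1/N_i-3\eta\ge\eta$.

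*Exits from $P$.* By (1) and (2), the play first enters $P$ with $\operatorname{dist}(s,Z_P)\ge\eta$. This inequality is invariant. Every factor $\lambda$ available in $P$ satisfies $|\lambda|\ge2$ and $Z_P\subseteq\lambda Z_P$, so an accepted update gives
$$\operatorname{dist}(t,Z_P)\ge\operatorname{dist}(\lambda s,\lambda Z_P)-\eta\ge2\operatorname{dist}(s,Z_P)-\eta\ge\eta .$$
Since $1\in Z_P$ and $s\le1$, an exit from $P$ costs $1-s\ge\eta$.

The value is thus at least $\eta$, which completes the proof of Proposition 3. ∎

### 3.5 Removing negative weights

*Proof of Theorem 2.* The clock $x$ measures the total time. Hence every run lasts at most two time units, and every play that reaches the goal lasts exactly two.

Add $12$ to every rate, and $6$ to the weight of every transition into the goal. All weights become non-negative, since $|\lambda|\le5$, and every finite play gains exactly $30$. Then multiply all weights by $30$ to make them integers. By Proposition 3, the resulting game has value at most $900$ if and only if $\mathcal M$ does not halt. ∎

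## 4 Interlude: regions and semilinear functions

Consider now any WTG with two clocks $x,y$. We first assume that the clocks are **bounded**, meaning that every guard implies $x,y\le M$. Remark 9 removes this assumption.

The **faces** of a finite set of lines are the points, open segments and open polygons into which they cut the square $[0,M]^2$. The **regions** are the faces of the lines on which $x$, $y$ or $y-x$ is an integer.

The **region graph** [1] has as **states** the pairs $(\ell,r)$ of a location and a region. An **edge** specifies a transition together with the region in which it is fired. We keep only the reachable states. Cycles need not be simple. We use two standard properties.

- **(R1)** Along an edge from $u$ to $v$, every configuration in $u$ has a move, and every configuration in $v$ is the result of a move.
- **(R2)** The runs along a given path, viewed as vectors of initial clock values and delays, form a convex set on which the weight is affine.

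Let $n$ bound the numbers of states and edges, and let the integer $W\ge1$ bound the absolute weight of a move. The numbers $n$, $M$ and $W$ are at most exponential in the size of the game.

We also use the following consequence of composing strategies. The value is unchanged if plays are stopped according to some rule and the value of the configuration reached is added to their weight.

A function is **semilinear** if it has finitely many rational polyhedral pieces, on each of which it is rational affine or identically $\pm\infty$. It need not be continuous. By linear quantifier elimination, an infimum or supremum of such a function over one variable is semilinear and computable. In fixed dimension this takes polynomial time.

## 5 Almost divergent weighted timed games

**Definition 5** ([10]). A strongly connected component (SCC) of the region graph is **non-negative** if all runs along its cycles have weight in $\{0\}\cup[1,\infty)$. It is **non-positive** if they all have weight in $(-\infty,-1]\cup\{0\}$. A WTG is **almost divergent** if each SCC is of one of these two kinds.

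**Theorem 6.** *The value of a turn-based, two-clock, almost divergent WTG with integer weights can be computed in triply exponential time. In particular, the Value Problem is decidable for these games.*

Sections 5.1 and 5.2 follow the approach of [10], with proofs included for completeness.

### 5.1 Cycles and infinite values

A **zero-cycle** is a cycle along which all runs have weight $0$. A **kernel edge** is an edge that lies on a zero-cycle.

**Lemma 7.** *In a non-negative SCC the following hold, and symmetrically in a non-positive one.*

1. *Every cycle of kernel edges is a zero-cycle.*
2. *Every run has weight at least $-nW$. A run along kernel edges also has weight at most $nW$.*
3. *A run that takes non-kernel edges $m$ times has weight at least $m/n-1-2nW$.*

*Proof.* By (R2), if a cycle is not a zero-cycle, then all runs along it have weight at least $1$.

(1) If $\alpha\beta$ is a zero-cycle, then runs along $(\beta\alpha)^j=\beta(\alpha\beta)^{j-1}\alpha$ have weight bounded independently of $j$. So $\beta\alpha$ is a zero-cycle. Zero-cycles are thus closed under rotation and concatenation, and hence under insertion of one into another.

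Let $e_1\cdots e_k$ be a cycle of kernel edges, and choose zero-cycles $e_i\pi_i$. By repeated insertion, $(e_1\cdots e_k)(\pi_k\cdots\pi_1)$ is a zero-cycle. Both factors are cycles, so both are zero-cycles.

(2) Repeatedly skip to the last visit of the current state and take one more move. This splits any run into cycles and at most $n$ single moves. The cycles have non-negative weight, and weight $0$ if they use only kernel edges.

(3) Some non-kernel edge occurs at least $m/n$ times. From each occurrence to the next, the run gains at least $1$. Apply (2) to the remaining prefix and suffix. ∎

A non-simple zero-cycle can be rotated into a product of two shorter zero-cycles. We can therefore find the kernel edges by testing one run along each simple cycle.

**Lemma 8.** *Let $B=3n^3W$. On each state, the value is identically $+\infty$, identically $-\infty$, or contained in $[-B,B]$. One can decide which case holds.*

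*Proof.* Goal states have value $0$. We treat the other SCCs from the bottom up. Let $S$ be one of them, and let $B'$ bound the absolute finite values below it. Call the edges leaving $S$ *exits*, and say that an exit is worth $\pm\infty$ if its target has that value. We solve two games on the finite region graph, whose strategies lift to the WTG by (R1).

*Value $+\infty$.* If Min cannot force an exit that is not worth $+\infty$, then the value is $+\infty$. Otherwise she can force one within $n$ moves, and the value is at most $B'+nW$. From now on, count edges into states of value $+\infty$ as exits.

*Value $-\infty$.* Let Min's objective be to take an exit worth $-\infty$ or, if $S$ is non-positive, to take non-kernel edges infinitely often without exiting. This is a finite Büchi game, so it is decidable and the winner has a positional strategy [11].

If Min wins, then the value is $-\infty$. Indeed, either she reaches such an exit, or by Lemma 7(3) she makes the weight as low as she likes and then switches to the strategy of the first step.

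If Max wins, then his positional strategy avoids the exits worth $-\infty$. It also ensures weight at least $-3n^2W$ up to and including an exit. For non-negative $S$, this follows from Lemma 7(2). For non-positive $S$, no non-kernel edge occurs twice, since Min could otherwise repeat the intervening cycle forever. Lemma 7(2) then bounds the at most $n+1$ stretches of kernel edges.

Each SCC thus adds at most $3n^2W$ to the bound. ∎

If the initial state has infinite value, we are done. Otherwise, delete all states of infinite value. The remaining values do not change, because only a player harmed by such a state can enter it from a state of finite value. The remaining graph is almost divergent, and we recompute its SCCs and kernel edges.

**Remark 9 (Unbounded clocks).** Suppose that the clocks are unbounded. Definition 5 then refers to the region graph of [1] for the largest constant $M_0$ in the guards.

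Let each transition set to $M_0+1$ every clock that it leaves above $M_0$. This preserves weights, available moves and almost divergence. In what follows, such an assignment behaves like a reset, up to an integer shift. All delays of at least $M_0+1$ now have the same result, so we take $M=2M_0+2$.

Moves fired outside the square are then useless, except along **long** edges. These are the edges fired with both clocks above $M_0$, from a location whose rate strictly favours its owner. A long edge of Min is worth $-\infty$, unless its target has value $+\infty$, in which case it is worth $+\infty$. The situation for Max is symmetric. By almost divergence, a long edge inside an SCC belongs to Min if the SCC is non-positive, and to Max if it is non-negative.

In the proof of Lemma 8, perform the two steps in the given order if $S$ is non-positive, and in the opposite order otherwise. Long edges inside $S$ do not affect the step performed first. That step determines their worth, and they count as exits in the other step. Every long edge has an endpoint of infinite value, so none survives the deletion.

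### 5.2 Unfolding into kernel games

A **kernel game** on an SCC $S$ assigns to each non-kernel edge with source in $S$ a semilinear **output function** on its target region. A play stops after its first non-kernel edge, and the output is added to its weight. Infinite plays have weight $+\infty$.

**Theorem 10.** *In a two-clock almost divergent WTG, the value function of every kernel game is semilinear and computable.*

We first deduce Theorem 6. Its running time is analysed at the end of the paper.

*Proof of Theorem 6.* We compute $\mathsf{Val}$ as a semilinear function, from the bottom SCCs up. On a non-goal SCC $S$, put $V_0=0$. Let $V_{j+1}$ be the value of the kernel game with output $V_j$ on the edges inside $S$, and output $\mathsf{Val}$ on those leaving $S$. We claim that $V_m=\mathsf{Val}$ for $m=n(2B+2nW+2)$.

Stop a play when it leaves $S$, or when it has taken $m$ non-kernel edges inside $S$. If we add $\mathsf{Val}$ in both cases, the value is $\mathsf{Val}$. If we add it only in the first case, the value is $V_m$. By Lemma 7(3), whenever the two payoffs differ, both are at least $B+1$ or both are at most $-B-1$.

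The payoffs therefore agree after truncation to $[-B-1,B+1]$. Truncation commutes with infima and suprema, so the truncated values agree too. Since $|\mathsf{Val}|\le B$, we get $V_m=\mathsf{Val}$. ∎

### 5.3 Erasing weights from a kernel

We turn to Theorem 10. From a state with no outgoing kernel edge, the game lasts one move and is solved by quantifier elimination. The kernel edges form disjoint strongly connected graphs. Fix one of them, $K$, and a state $u_0$ in it.

For a configuration $c$ in $K$, let $h(c)$ be the weight of a run in $K$ from $c$ to $u_0$. This does not depend on the run. Indeed, by (R1) we can fix a run in $K$ from $u_0$ to $c$, and by Lemma 7(1) the two weights sum to $0$. It follows that a kernel move from $c$ to $c'$ has weight $h(c)-h(c')$. By (R2), $h$ is affine on each state, where it can be computed from at most three runs.

Define the semilinear function
$$f(c)=-h(c)+\inf\{\text{weight plus output of a non-kernel move from }c\},$$
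with $\sup$ in place of $\inf$ if Max owns $c$. Here $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

The weights of kernel moves telescope. The kernel game therefore has value $h+U$, where $U$ is the value of the following weightless game. The owner of $c$ either makes a kernel move or stops with payoff $f(c)$, and infinite plays pay $+\infty$.

Suppose that $\nu$ and $\nu+d$ lie in the same region, with $d\ge0$. Every move from $(\ell,\nu+d)$ can also be made from $(\ell,\nu)$, with the same result and additional weight $d\,w(\ell)$. Applied to a kernel move, this gives $h(\ell,\nu)=h(\ell,\nu+d)+d\,w(\ell)$. The two shifts cancel in $f$. Hence, as time passes within a region, $f$ is non-decreasing on states of Min and non-increasing on states of Max.

### 5.4 Solving a kernel one threshold at a time

For a subset $A$ of a region $r$, write $\overline A=r\setminus A$. Call $A$ **initial** if $\nu\in r$, $d\ge0$ and $\nu+d\in A$ imply $\nu\in A$. Call it **final** if $\overline A$ is initial. Let $\mathsf{Pre}_e(A)$ be the set of valuations from which some move along the edge $e$ leads into $A$. This set is always initial.

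Fix $\theta\in\mathbb R$, and for a state $u=(\ell,r)$ of $K$ put $F_u=\{\nu\in r: f(\ell,\nu)\le\theta\}$. Starting from $A_u^0=\emptyset$, define
$$A_u^{i+1}=\begin{cases}F_u\cup\bigcup_{e:u\to v}\mathsf{Pre}_e(A_v^i)&\text{if Min owns }u,\\[4pt] F_u\cap\bigcap_{e:u\to v}\overline{\mathsf{Pre}_e\big(\overline{A_v^i}\big)}&\text{if Max owns }u,\end{cases}\tag{3}$$
where $e$ ranges over kernel edges. These sets increase with $i$. By Section 5.3, they are initial for states of Min and final for states of Max.

From $A_u^i$, Min can force a payoff of at most $\theta$. If the sequence stabilises, then outside its limit Max can force a larger payoff or an infinite play. We show that it stabilises within a number of steps that does not depend on $\theta$.

Let $L$ consist of the lines bounding the regions and the pieces of $f$, together with the level line at $\theta$ of each non-constant affine function used by $f$. Their number has a bound $k$ independent of $\theta$. Put
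$$\Gamma=\{\,j\pm(b-a)\ :\ j\in\mathbb Z,\ \text{two lines of $L$ cross at }(a,b),\ |b-a|\le M\,\}.$$
This set contains $\mathbb Z$. Its points and the open intervals between consecutive points are called **cells**. Negation and integer translation permute the cells.

Let $L'$ be $L$ together with the lines $x=\gamma$, $y=\gamma$ and $y-x=\gamma$, for $\gamma\in\Gamma\cap[-M,M]$. It has $O(k^2M)$ lines.

Write $\Delta(A)=\{y-x:(x,y)\in A\}$. A subset $A$ of a region is **tame** if it is a union of faces of $L'$, and both $\Delta(A)$ and $\Delta(\overline A)$ are unions of cells.

Each $F_u$ is tame, because $\Delta$ maps every face of $L$ onto a union of cells. Complements of tame sets are tame. The union of two initial tame sets $A,A'$ is tame, because $\Delta(\overline A\cap\overline{A'})=\Delta(\overline A)\cap\Delta(\overline{A'})$. Dually, the intersection of two final tame sets is tame.

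**Lemma 11.** *If $A$ is tame and is initial or final, then $\mathsf{Pre}_e(A)$ is tame.*

*Proof.* Let $r$ be the source region of $e$, and $r'$ the region in which it is fired. If $e$ resets no clock, $r'=r$ and $A$ is initial, then $\mathsf{Pre}_e(A)=A$.

In every other case, $\nu\in\mathsf{Pre}_e(A)$ if and only if some move along $e$ from $\nu$ ends with $y-x\in\Delta(A)$. To see this, consider the diagonal on which that move ends.

- If $e$ resets a clock, this diagonal meets the target region in a single point.
- If $e$ resets no clock and $r'\ne r$, all its points in $r'$ can be reached from $\nu$.
- Otherwise $A$ is final. If the diagonal meets $A$, it does so at or after $\nu$.

The value of $y-x$ after the move is the value at firing time of a function $z\in\{y-x,\ y,\ -x,\ 0\}$, determined by the resets. The diagonal $y-x=\delta$ through $\nu$ meets $r'$ in a point or an open segment $I_\delta$, at each end of which $x$ or $y$ is an integer. So $z(I_\delta)$ is a point or an open interval whose ends have the form $j$ or $\delta+j$, with integers $j$ independent of $\delta$. When $\delta$ moves within a cell, each end stays within a cell. Therefore:

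> The sequence of cells that $z$ visits along $I_\delta$ depends only on the cell of $\delta$.

Recall that $\Delta(A)$ is a union of cells. If $r'\ne r$, then $\nu\in\mathsf{Pre}_e(A)$ exactly when some cell of this sequence lies in $\Delta(A)$. This depends only on the cell of $\delta$, so $\mathsf{Pre}_e(A)$ is tame.

If $r'=r$, only the cells from that of $z(\nu)$ onwards count. Membership then depends only on the cells of $\delta$ and $z(\nu)$, so $\mathsf{Pre}_e(A)$ is a union of faces of $L'$. It meets $I_\delta$ exactly when some cell of the sequence lies in $\Delta(A)$, and it contains $I_\delta$ exactly when the last cell does. Both conditions depend only on the cell of $\delta$. ∎

*Proof of Theorem 10.* By induction, all the sets $A_u^i$ are tame. They are increasing unions of faces of $L'$. Hence (3) stabilises within a number $J$ of steps that is polynomial in $n,k,M$ and independent of $\theta$.

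Unrolling (3) with $\theta$ as a variable defines the condition $\nu\in A_u^J(\theta)$ in linear real arithmetic. Thus
$$U(\ell,\nu)=\inf\{\theta:\nu\in A_u^J(\theta)\}$$
is semilinear and computable, and so is $h+U$. ∎

**Complexity analysis.** Each line of $L$ has a fixed direction and an offset affine in $\theta$. The numbers $j\pm(b-a)$, for all crossing points $(a,b)$ and all $|j|\le2M$, are therefore $O(k^2M)$ affine functions of $\theta$. Cut the $\theta$-axis wherever two of them cross, and at the constant values of $f$. This gives polynomially many points and intervals.

On each of these, the order of the cells is fixed. So is the order in which the diagonals of a given cell cross the lines of $L$. Our proof uses only these orders to express $A_u^i$ as a Boolean combination of half-planes bounded by $L'$, and to list the cells of $\Delta(A_u^i)$ and $\Delta(\overline{A_u^i})$. It therefore suffices to run (3) symbolically once for each point and interval.

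This describes the condition $\nu\in A_u^J(\theta)$ by polynomially many planes in $\mathbb R^3$, and one elimination yields $U$. A kernel game is thus solved in time polynomial in $n$, $M$, $W$ and the size of its outputs.

The proof of Theorem 6 solves at most $nm$ kernel games in succession, which is exponentially many. Each raises the size of the data to at most a constant power, so the total time is triply exponential. The preprocessing of Section 5.1 takes at most doubly exponential time.
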